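# Stealthy Disturbances Set the Price of Distributional Robustness in Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that hedges against distribution shift usually costs more than the oracle controller when no shift occurs. We determine how much robustness a given loss of this kind can buy. Consider any finite-horizon linear quadratic output-feedback problem with nondegenerate Gaussian noise, and all causal policies whose true cost is within a factor $1+\epsilon\le2$ of the oracle's. We characterize, up to a universal constant factor, their smallest worst-case cost over a Wasserstein ball of radius $\rho$ around the true law. It is the distributionally robust (DR) optimum plus the largest cost that a statistically stealthy disturbance of norm at most $\rho$ can force on the oracle. One nonlinear policy attains this value, up to a constant, for all radii at once. It is computed by semidefinite programming from $O(d/\epsilon)$ samples of the $d$-dimensional noise trajectory, and its upper bound extends to subgaussian noise. We also find the exact order of the worst-case ratio to the DR optimum. For fixed $\epsilon$, this ratio is logarithmic in the condition number of the noise covariance, whereas it is linear in that number for linear controllers.

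## I. Introduction

Controllers for power networks, vehicles and supply chains are tuned on recorded disturbances and then operated in conditions that may differ from the records. Their designer wants a low cost if the statistics persist and protection if they change. The size of a future change is rarely known.

Distributionally robust (DR) control provides protection by minimizing the worst expected cost over an ambiguity set, often a Wasserstein ball [2]–[4]. Martin and Belgioioso [1] study the resulting *price of distributional robustness*, namely the excess true cost over an oracle that knows the noise law. They bound the price of the linear Wasserstein DR controller by a function that is linear in small radii. They deduce that the price is at most $\epsilon$ when the radius is of order $\epsilon$ and the sample size is of order $\epsilon^{-d}$.

That analysis concerns one design, and it lowers the price by shrinking the set against which the design protects. It does not say which part of the price is unavoidable. Another controller might be nearly as good as the oracle and still withstand large shifts, perhaps without being told their size.

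In this paper, we determine the optimal tradeoff over all causal policies, for each system with Gaussian noise and each price $\epsilon\in(0,1]$. Up to a universal factor, the smallest worst-case cost available at that price is

$$\text{DR optimal cost}\;+\;\text{largest damage that a stealthy disturbance does to the oracle}.$$

One policy, built from $O(d/\epsilon)$ samples and with no radius to tune, attains this value at every radius (Theorem 1). Hence a competitor that pays the same price, but knows both the law and the radius, gains at most a constant factor. The upper bound also holds for subgaussian laws. We then compute the worst-case order of the tradeoff in terms of $\epsilon$, the horizon and the conditioning of the noise (Theorem 2). Linear controllers are optimal in standard Gaussian DR problems [3], but they can miss this tradeoff by an unbounded factor.

The closest work in control concerns linear designs. System-dependent performance–robustness tradeoffs are bounded in [5], and optimal mixed $H_2/H_\infty$ controllers are computed in [6]. Universal bounds for simultaneous $H_2$ and $H_\infty$ approximation go back to [7]–[9]. Regret formulations [10] reduce conservatism by changing the objective, for a given ambiguity set. Our measure of stealth is the Kullback–Leibler criterion used to assess attacks on a fixed loop [11], [12]. To our knowledge, it has not been shown to characterize what the best controller can achieve.

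Our question is also a causal version of the restricted Bayes problem of Hodges and Lehmann [13]. Logarithmic costs of adaptation are known for scalar estimands [14], [15], and moduli of continuity describe such costs for linear functionals [16]. We borrow limited translation [17], which has a counterpart in learning-augmented control [18], as well as Lepski's comparison across scales [19] and the change of measure of Brown and Low [20]. The main new steps turn a bound on stealthy damage into one causal controller that satisfies three norm constraints, and then combine such controllers with no loss in the dimension or the number of scales.

## II. Problem Statement

We use the model of [1]. The known system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t \tag{1}$$

runs over the times $0,\dots,T-1$ and is driven by $\xi=(x_0,w_0,\dots,w_{T-2},v_0,\dots,v_{T-1})\in\mathbb R^d$. The true law $\mathbb P^\star$ of $\xi$ has zero mean and covariance $\Sigma\succ0$, with arbitrary correlations. The designer has $N$ independent samples from $\mathbb P^\star$. We write $\hat{\mathbb P}$ for their centered empirical law and $\hat\Sigma$ for its covariance.

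A *causal policy* $\pi$ selects $u_t$ as a Borel function of $y_0,\dots,y_t$. For stacked trajectories and weights $\mathbf Q\succeq0$, $\mathbf R\succ0$, its cost is

$$J(\pi,\mathbb P)=\mathbb E_{\mathbb P}\big[\mathbf x^\top\mathbf Q\mathbf x+\mathbf u^\top\mathbf R\mathbf u\big]. \tag{2}$$

Linear controllers are $\mathbf u=K\mathbf y$, with $K$ in the space $\mathcal K$ of block lower-triangular matrices. The *oracle* is the linear controller with the least cost under $\mathbb P^\star$, and $J^\star$ is that cost. We exclude the trivial case $J^\star=0$. For $\epsilon\in(0,1]$, a policy is *$\epsilon$-efficient* if $J(\pi,\mathbb P^\star)\le(1+\epsilon)J^\star$.

Let $\mathbb W$ be the Euclidean 2-Wasserstein distance, and let $\mathbb B_\rho$ be the set of zero-mean laws $\mathbb P$ with $\mathbb W(\mathbb P,\mathbb P^\star)\le\rho$. Balls centered at $\hat{\mathbb P}$ are treated in Remark 1. The worst-case cost and the DR optimum are

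$$J_\rho(\pi)=\sup_{\mathbb P\in\mathbb B_\rho}J(\pi,\mathbb P),\qquad J^\star_\rho=\min_{K\in\mathcal K}J_\rho(K). \tag{3}$$

The best protection available at price $\epsilon$ is

$$\mathcal F(\epsilon,\rho)=\inf\{J_\rho(\pi):\ \pi\text{ is causal and }\epsilon\text{-efficient}\}. \tag{4}$$

The policies in (4) may depend on $\mathbb P^\star$ and $\rho$. We ask two questions.

> 1. Which property of the system determines $\mathcal F(\epsilon,\rho)$, and by how much can it exceed $J_\rho^\star$?
> 2. Can it be attained without knowing $\mathbb P^\star$ or $\rho$, and from how many samples?

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We set $\lambda=1+\log(1/\epsilon)$, so that $\lambda\ge1$ and $\epsilon\lambda\le1$.

## III. Main Results

Section III-A defines stealthy damage and proves a lower bound on (4). Section III-B constructs a data-driven policy that matches it. Section III-C evaluates the tradeoff in the worst case over systems.

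### A. Stealthy disturbances and a lower bound

Write $\mathbf x=G\mathbf u+G_w\mathbf w$ and $\mathbf y=\mathbf C\mathbf x+\mathbf v$, where $\xi=(\mathbf w,\mathbf v)$ and $G$ is strictly block lower triangular. The purified output is

$$\eta=\mathbf y-\mathbf CG\mathbf u=V\xi,\qquad V=[\mathbf CG_w\ \ I].$$

Factor $\mathbf R+G^\top\mathbf QG=\bar R^\top\bar R$ with $\bar R$ lower triangular, and put $z=\bar R\mathbf u$. Causal policies correspond one to one to causal maps $\eta\mapsto z$, and linear controllers correspond to $z=M\eta$ with $M\in\mathcal K$; see [3]. The realized cost is

$$\|\Psi_o\xi+Uz\|^2,\qquad U=\begin{bmatrix}\mathbf Q^{1/2}G\\ \mathbf R^{1/2}\end{bmatrix}\bar R^{-1},\qquad U^\top U=I, \tag{5}$$

where $\Psi_o$ is the weighted open-loop map. A linear controller has the closed-loop map $\Psi(M)=\Psi_o+UMV$. None of these objects depends on the noise law.

For the analysis, we measure policies from the oracle, whose closed-loop map is denoted by $\Psi^\star$. Let $V\Sigma V^\top=FF^\top$ with $F$ lower triangular, and let $Y=F^{-1}V$, so that $Y\Sigma Y^\top=I$. Every causal policy has realized cost $\|\Psi^\star\xi+Uf\|^2$, where $f$ is a causal function of $Y\xi$. The linear controllers have closed-loop maps $\Psi_D=\Psi^\star+UDY$ with $D\in\mathcal K$, and we identify them with $D$.

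Optimality of the oracle means that the $(t,s)$ block of $U^\top\Psi^\star\Sigma Y^\top$ vanishes for $s\le t$. Therefore

$$J(D):=J(D,\mathbb P^\star)=J^\star+\|D\|_F^2. \tag{6}$$

Let $\Pi_t$ keep the blocks $0,\dots,t$ of a signal and set the others to zero, with $\Pi_{-1}=0$. The matrix $P_t=I-U(I-\Pi_t)U^\top$ is an orthogonal projector, and $P_tU=U\Pi_t$. For a deterministic disturbance $\delta\in\mathbb R^d$, define

$$\chi_t(\delta)=\|\Pi_tY\delta\|^2,\qquad c_t(\delta)=\|P_t\Psi^\star\delta\|^2=\min_{f:\,\Pi_tf=0}\|\Psi^\star\delta+Uf\|^2. \tag{7}$$

For Gaussian noise, $\chi_t(\delta)/2$ is the Kullback–Leibler divergence between the observations up to time $t$ with and without $\delta$. The number $c_t(\delta)$ is the cost of $\delta$ when the oracle acts up to time $t$ and a clairvoyant controller acts afterwards. It is the damage that can no longer be repaired. The *stealthy damage* is

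$$S(\rho,L)=\max\{c_t(\delta):\ -1\le t\le T-1,\ \|\delta\|\le\rho,\ \chi_t(\delta)\le L\}. \tag{8}$$

Our candidate for (4) is

$$\Lambda_\rho=J_\rho^\star+S(\rho,L_\rho),\qquad L_\rho=1+\log\frac{J^\star_\rho}{\epsilon J^\star}\ \ge\lambda. \tag{9}$$

**Lemma 1.** *For all $D\in\mathcal K$, $\rho\ge0$ and $L\ge1$,*

$$J(D)+\rho^2\|\Psi_D\|^2\le J_\rho(D)\le\big(\sqrt{J(D)}+\rho\|\Psi_D\|\big)^2, \tag{10}$$

$$\sqrt{S(\rho,L)}\le\rho\|\Psi_D\|+\sqrt L\,\|D\|, \tag{11}$$

$$S(\rho,L)\le2L\,(J_\rho^\star-J^\star). \tag{12}$$

*Proof.* For the lower bound in (10), add to $\xi$ a leading right singular vector of $\Psi_D$, scaled to length $\rho$ and multiplied by an independent random sign. The upper bound is Minkowski's inequality under an optimal coupling.

Causality gives $\Pi_tD=\Pi_tD\Pi_t$, and hence

$$P_t\Psi^\star\delta=P_t\Psi_D\delta-U\Pi_tD\,\Pi_tY\delta .$$

This proves (11). The function $J_\rho(D)$ is convex, finite and coercive, so it has a minimizer $D_1$. By (6) and (10),

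$$\|D_1\|_F^2+\rho^2\|\Psi_{D_1}\|^2\le J_\rho^\star-J^\star. \tag{13}$$

Applying (11) to $D_1$ and using Cauchy–Schwarz gives (12). ∎

An efficient policy must stay close to the oracle on typical observations. It therefore inherits the oracle's response to any disturbance that it cannot detect.

**Proposition 1.** *Let $\mathbb P^\star$ be Gaussian. Every causal policy satisfies $J_\rho(\pi)\ge J_\rho^\star/2$. Every $\epsilon$-efficient causal policy satisfies $J_\rho(\pi)\ge\Lambda_\rho/40$.*

*Proof.* Let $\xi=\xi^\circ+\delta$ with $\xi^\circ\sim\mathbb P^\star$. Block $t$ of $U^\top\Psi^\star\xi^\circ$ is centered and uncorrelated with $\Pi_tY\xi^\circ$. By Gaussianity, it is independent of $f_t$. Expanding the square gives

$$\mathbb E\|\Psi^\star\xi+Uf\|^2=J^\star+\mathbb E\|\Psi^\star\delta+Uf\|^2, \tag{14}$$

where both sides are infinite if $f$ is not square integrable. The case $\delta=0$ shows that no causal policy beats the best linear one under a centered nondegenerate Gaussian law.

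By the minimax theorem and (10),

$$\max_{\Gamma\succeq0,\ \operatorname{Tr}\Gamma\le\rho^2}\ \min_D\ \operatorname{Tr}\big(\Psi_D(\Sigma+\Gamma)\Psi_D^\top\big)=\min_D\big(J(D)+\rho^2\|\Psi_D\|^2\big)\ge\frac{J_\rho^\star}{2}.$$

Each of the laws $\mathcal N(0,\Sigma+\Gamma)$ lies in $\mathbb B_\rho$, which proves the first claim.

Now let $\pi$ be $\epsilon$-efficient, and let $(t,\delta)$ attain $S=S(\rho,L_\rho)$. By (14), $\mathbb E_{\mathbb P^\star}\|f\|^2\le\epsilon J^\star$. The event $\mathcal E=\{\|\Pi_tf\|^2>11J_\rho^\star\}$ thus satisfies $\mathbb P^\star(\mathcal E)\le e^{1-L_\rho}/11$.

This event depends only on the nonzero coordinates of $\Pi_tY\xi$, which are standard Gaussian under $\mathbb P^\star$. When $\xi$ is shifted by $\pm\delta$, their likelihood ratio has second moment $e^{\chi_t(\delta)}\le e^{L_\rho}$. By Cauchy–Schwarz, $\mathcal E$ has probability at most $\sqrt{e/11}<1/2$ under either shift. Outside $\mathcal E$,

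$$\|\pm\Psi^\star\delta+Uf\|\ge\|\pm P_t\Psi^\star\delta+U\Pi_tf\|\ge\sqrt S-\sqrt{11J_\rho^\star}.$$

The equal mixture of the two shifted laws belongs to $\mathbb B_\rho$. Hence (14) yields $\sqrt S\le\sqrt{2J_\rho(\pi)}+\sqrt{11J^\star_\rho}$. Together with the first claim, this gives

$$\Lambda_\rho\le\big(2+(\sqrt2+\sqrt{22})^2\big)J_\rho(\pi)\le40\,J_\rho(\pi).\qquad∎$$

### B. Controller synthesis and sample complexity analysis

We now show that stealthy disturbances are the only obstruction. We need two facts about triangular matrices.

The first is Arveson's distance formula [21]. Partition a matrix $X$ into block rows and columns indexed by $0,\dots,T$, and let $\mathcal L$ be the space of strictly block lower-triangular matrices. The formula states that $\min_{Z\in\mathcal L}\|X+Z\|$ is the maximum over $k$ of the norm of the submatrix with block rows $0,\dots,k$ and block columns $k,\dots,T$. Rectangular blocks are covered by padding with zeros.

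**Lemma 2.** *Let $\tilde Y$ have full row rank and the same block rows as $Y$. In suitable orthonormal bases, $\{UD\tilde Y:D\in\mathcal K\}$ is the space $\mathcal L$. For every $X$ of compatible size,*

$$\min_{D\in\mathcal K}\|X+UD\tilde Y\|=\max_{-1\le t\le T-1}\big\|P_tX|_{\ker\Pi_t\tilde Y}\big\|. \tag{15}$$

*Proof.* Write $\tilde Y=\tilde FY'$, where $\tilde F$ is invertible and lower triangular and $Y'$ has orthonormal rows. Then $\mathcal K\tilde F=\mathcal K$ and $\ker\Pi_t\tilde Y=\ker\Pi_tY'$. Complete $U$ and $Y'$ to orthogonal matrices $[U_\perp\ U]$ and $\left[\begin{smallmatrix}Y'\\Y'_\perp\end{smallmatrix}\right]$. In these bases, $UDY'$ is $\left[\begin{smallmatrix}0&0\\D&0\end{smallmatrix}\right]$, which ranges over $\mathcal L$. For $k=t+1$, the rows in Arveson's formula correspond to the range of $P_t$, and the columns correspond to $\ker\Pi_tY'$. ∎

**Lemma 3.** *Let $\Gamma\succeq0$, and let $I+\Gamma=\Omega\Omega^\top$ be the Cholesky factorization. Then $\|\Omega^{-1}\|\le1$ and $\|\Omega-I\|_F^2\le\operatorname{Tr}\Gamma$.*

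*Proof.* The first claim follows from $\Omega\Omega^\top\succeq I$. It implies $\Omega_{ii}\ge1$, and so $\|\Omega-I\|_F^2=\operatorname{Tr}\Gamma+2\operatorname{Tr}(I-\Omega)\le\operatorname{Tr}\Gamma$. ∎

The next result is a converse to (11) that also controls the Frobenius norm. It provides a robust linear controller whose deviation from the oracle is small both in mean square and in the tails.

**Proposition 2.** *For all $\rho\ge0$ and $L\ge1$, there is $D\in\mathcal K$ such that*

$$\|D\|_F^2+L\|D\|^2+\rho^2\|\Psi_D\|^2\le12\big(J_\rho^\star-J^\star+S(\rho,L)\big).$$

*Proof.* Put $a=\sqrt{J_\rho^\star-J^\star}$ and $b=\sqrt{S(\rho,L)}$, and take $D_1$ from (13). If $a=0$, then $D=D_1$ works. Assume $a>0$.

Apply Lemma 2 with $X=[\rho\Psi^\star\ \ 0]$ and $\tilde Y=[\rho Y\ \ \sqrt L\,I]$, for which $X+UD\tilde Y=[\rho\Psi_D\ \ \sqrt L\,UD]$. If $(e_1,e_2)$ is a unit vector in $\ker\Pi_t\tilde Y$, then $\delta=\rho e_1$ satisfies $\|\delta\|\le\rho$ and $\chi_t(\delta)=L\|\Pi_te_2\|^2\le L$. The right side of (15) is therefore at most $b$. We obtain $D_2\in\mathcal K$ with

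$$\rho\|\Psi_{D_2}\|\le b,\qquad\sqrt L\,\|D_2\|\le b.$$

We combine $D_1$ and $D_2$ through a causal cutoff, modeled on the outer-function cutoffs used in the interpolation of Hardy spaces [22]. Apply Lemma 3 to $\Gamma=LD_1D_1^\top/a^2$, whose trace is at most $L$, and let $\Theta=\Omega^{-1}$. The identities $\Theta(I+\Gamma)\Theta^\top=I$ and $I-\Theta=\Theta(\Omega-I)$ give

$$\|\Theta\|\le1,\qquad\sqrt L\,\|\Theta D_1\|\le a,\qquad\|I-\Theta\|_F\le\sqrt L.$$

Let $D=\Theta D_1+(I-\Theta)D_2\in\mathcal K$. Then $\|D\|_F\le a+b$ and $\sqrt L\|D\|\le a+2b$. Moreover,

$$\Psi_D=\Psi_{D_2}+U\Theta U^\top(\Psi_{D_1}-\Psi_{D_2}),$$

so $\rho\|\Psi_D\|\le a+2b$. The squares of these three bounds sum to at most $12(a^2+b^2)$. ∎

The controller of Proposition 2 need not be efficient, and it depends on $\rho$ and $\Sigma$. We remove these drawbacks under the following assumption.

**Assumption 1.** For a known $\sigma\ge1$, we have $\mathbb E_{\mathbb P^\star}e^{a^\top\xi}\le e^{\sigma^2a^\top\Sigma a/2}$ for all $a\in\mathbb R^d$.

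Gaussian laws satisfy this with $\sigma=1$, and the tail condition of [1] implies it for some $\sigma$. By [23], Assumption 1 implies that, for every matrix $A$ and every $x>0$,

$$\mathbb P^\star\Big(\|A\xi\|>\sigma\|A\Sigma^{1/2}\|_F+\sigma\sqrt{2x}\,\|A\Sigma^{1/2}\|\Big)\le e^{-x}. \tag{16}$$

The policy $\hat\pi$ is built from $\hat\Sigma\succ0$, $\epsilon$ and $\sigma$ in three steps.

*Step 1: linear designs.* Let $M_0\in\mathcal K$ minimize $\|\Psi(M)\hat\Sigma^{1/2}\|_F^2$, with optimal value $\hat J$. This is the certainty equivalent controller. Put $\Delta(M)=(M-M_0)V\hat\Sigma^{1/2}$. For $l\ge1$, let $s_l=4^l\epsilon\lambda\hat J$ and

$$\varphi_l=\min_{M\in\mathcal C_l}\|\Psi(M)\|,\qquad\mathcal C_l=\Big\{M\in\mathcal K:\ \|\Delta(M)\|_F^2\le s_l,\ \ \|\Delta(M)\|^2\le\frac{s_l}{l+\lambda}\Big\}. \tag{17}$$

Both bounds in $\mathcal C_l$ at least double when $l$ increases by one, so $\varphi_l$ is nonincreasing.

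*Step 2: thinning.* Set $l_1=1$. Let $l_{i+1}$ be the first $l>l_i$ with $\varphi_l\le\varphi_{l_i}/2$, and stop when there is none. Since $\varphi_l^2\ge J^\star/\operatorname{Tr}\Sigma>0$, this produces a finite list $l_1<\dots<l_k$. Let $M_i$ attain $\varphi_{l_i}$.

*Step 3: clipping.* For a signal $a$, let $[a]_r$ equal $a_t$ at each time $t$ with $\|\Pi_ta\|\le r$, and zero at all other times. This operation is causal. Put $\beta=12\sigma\sqrt{\log(16\sigma)}$, $r_0=0$ and $r_i=4\beta\sqrt{s_{l_i}}$. Define

$$z^0=M_0\eta,\qquad z^i=M_i\eta+[z^{i-1}-M_i\eta]_{r_i},\quad i=1,\dots,k. \tag{18}$$

The policy $\hat\pi$ applies $\mathbf u=\bar R^{-1}z^k$.

Each problem (17) is a semidefinite program whose size does not depend on $N$, and few of them are needed. If $\hat\kappa$ is the condition number of $\hat\Sigma$, an unconstrained minimizer $M$ of $\|\Psi(M)\|$ satisfies

$$\|\Delta(M)\|_F^2\le\|\Psi(M)\hat\Sigma^{1/2}\|_F^2\le\|\Psi(M_0)\|^2\operatorname{Tr}\hat\Sigma\le d\hat\kappa\hat J.$$

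As $s_l/(l+\lambda)\ge2^l\epsilon\hat J$, the sequence $\varphi_l$ is constant for $l\ge\log_2(d\hat\kappa/\epsilon)$.

**Lemma 4.** *Let $a_i(\xi)=\|(M_i-M_{i-1})V\xi\|$. For all $\xi$ and $0\le j\le k$,*

$$\|z^k-M_j\eta\|\le r_j+4\sum_{i>j}\big(a_i(\xi)-r_i/4\big)_+. \tag{19}$$

*Proof.* By construction, $\|z^i-M_i\eta\|\le r_i$ and $r_{i-1}\le r_i/2$. Thus $b=z^{i-1}-M_i\eta$ satisfies $\|b\|\le r_i/2+a_i$. The increment $z^i-z^{i-1}=[b]_{r_i}-b$ vanishes unless $\|b\|>r_i$. In that case $a_i>r_i/2$, and the increment has norm at most $\|b\|\le2a_i\le4(a_i-r_i/4)$. Summing the increments over $i>j$ proves (19). ∎

**Proposition 3.** *Let Assumption 1 hold, and suppose that*

$$\Xi=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\quad\text{satisfies}\quad\|\Xi\|\le\sqrt\epsilon/4. \tag{20}$$

*Then $\hat\pi$ is $\epsilon$-efficient, and for all $\rho\ge0$ and $l\ge1$,*

$$\sqrt{J_\rho(\hat\pi)}\le\sqrt{J^\star}+(4\beta+2)\sqrt{s_l}+26\rho\varphi_l. \tag{21}$$

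*Proof.* By (20), $\frac34\Sigma\preceq\hat\Sigma\preceq\frac54\Sigma$, so $\frac34J^\star\le\hat J\le\frac54J^\star$. Let $X^\star=\Psi^\star\Sigma^{1/2}$ and $X_e=(\Psi(M_0)-\Psi^\star)\Sigma^{1/2}$. The optimality conditions of the oracle and of $M_0$ give

$$\langle X^\star,X_e\rangle=0,\qquad\langle(X^\star+X_e)(I+\Xi),X_e\rangle=0.$$

Hence $\frac34\|X_e\|_F^2\le\|\Xi\|\,\|X^\star\|_F\|X_e\|_F$, which implies

$$\|X_e\|_F^2\le\epsilon J^\star/9. \tag{22}$$

We next bound the sum in (19) under $\mathbb P^\star$. Fix $i\ge1$, and write $s=s_{l_i}$ and $L=l_i+\lambda$. Both $M_i$ and $M_{i-1}$ lie in $\mathcal C_{l_i}$. The matrix $(M_i-M_{i-1})V\Sigma^{1/2}$ therefore has Frobenius norm at most $3\sqrt s$ and spectral norm at most $3\sqrt{s/L}$. Since $\beta\ge6\sigma$, inequality (16) gives, for $\tau\ge0$,

$$\mathbb P^\star(a_i>\beta\sqrt s+\tau)\le\exp\Big(-\frac{(\beta\sqrt s/2+\tau)^2L}{18\sigma^2s}\Big)\le(16\sigma)^{-2L}e^{-\tau^2/(18\sigma^2s)}.$$

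Integrate against $2\tau\,d\tau$ and use $s\le\frac54\,4^{l_i}J^\star$. This yields

$$\|(a_i-r_i/4)_+\|_{L^2(\mathbb P^\star)}\le5\sigma\sqrt s\,(16\sigma)^{-L}\le\tfrac12\,8^{-l_i}\epsilon\sqrt{J^\star}.$$

Consequently,

$$4\sum_{i=1}^k\|(a_i-r_i/4)_+\|_{L^2(\mathbb P^\star)}\le\tfrac13\epsilon\sqrt{J^\star}. \tag{23}$$

By (6) and (22), the true cost of $M_0$ is at most $(1+\epsilon/9)J^\star$. Equations (5) and (23), with $j=0$ in (19), then give

$$J(\hat\pi,\mathbb P^\star)\le\big(1+\tfrac{\epsilon}{18}+\tfrac\epsilon3\big)^2J^\star\le(1+\epsilon)J^\star.$$

To prove (21), let $j\ge1$ be the largest index with $l_j\le l$. Then $s_{l_j}\le s_l$ and $\varphi_{l_j}\le2\varphi_l$. For $i>j$, the function $(a_i-r_i/4)_+$ is Lipschitz with constant

$$\|\Psi(M_i)-\Psi(M_{i-1})\|\le\varphi_{l_i}+\varphi_{l_{i-1}}.$$

By Step 2, these constants sum to at most $3\varphi_{l_j}$. Couple any $\mathbb P\in\mathbb B_\rho$ optimally with $\mathbb P^\star$. Equations (10), (19) and (23) give

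$$\sqrt{J(\hat\pi,\mathbb P)}\le\|\Psi(M_j)\Sigma^{1/2}\|_F+\rho\varphi_{l_j}+r_j+\tfrac13\epsilon\sqrt{J^\star}+12\rho\varphi_{l_j}.$$

The first term is at most $\sqrt{J^\star}+\|X_e\|_F+\sqrt{4s_l/3}$. Now (21) follows from (22) and $\epsilon J^\star\le s_l/3$. ∎

We can now answer both questions of Section II.

**Theorem 1.** *Let $\epsilon\in(0,1]$ and $\zeta\in(0,1)$.*

*(i) Under Assumption 1, there is a constant $C$, depending only on $\sigma$, with the following property. If*

$$N\ge C\,\frac{d+\log(1/\zeta)}{\epsilon},$$

*then, with probability at least $1-\zeta$ over the samples, $\hat\pi$ is $\epsilon$-efficient and satisfies, for all $\rho\ge0$ simultaneously,*

$$\sqrt{J_\rho(\hat\pi)}\le\sqrt{J^\star}+C\sqrt{\Lambda_\rho-J^\star+\epsilon\lambda J^\star}\le(1+C)\sqrt{\Lambda_\rho}. \tag{24}$$

*(ii) If $\mathbb P^\star$ is Gaussian, then for every system and every $\rho\ge0$,*

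$$\mathcal F(\epsilon,\rho)\asymp J_\rho^\star+S(\rho,L_\rho).$$

*Proof.* Let $\vartheta=(d+\log(4/\zeta))/N$, and take $C$ large enough that $\vartheta\le1$. By [24, Theorem 4.6.1], the uncentered sample covariance of $\Sigma^{-1/2}\xi$ is within $O(\sigma^2\sqrt\vartheta)$ of $I$ in spectral norm, with probability at least $1-\zeta/2$. The sample mean times $\sqrt N$ also satisfies Assumption 1. By (16), centering thus changes that matrix by $O(\sigma^2\vartheta)$, with probability at least $1-\zeta/2$. For large enough $C$, condition (20) holds with probability at least $1-\zeta$. The rest of the argument is deterministic.

Fix $\rho$ and put $E=\Lambda_\rho-J^\star+\epsilon\lambda J^\star$. Since $\log x\le x-1$,

$$\epsilon J^\star L_\rho\le\epsilon\lambda J^\star+J_\rho^\star-J^\star\le E.$$

Take $D$ from Proposition 2 with $L=L_\rho$, and let $M\in\mathcal K$ satisfy $\Psi(M)=\Psi_D$. We have

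$$U\Delta(M)=(UDY\Sigma^{1/2}-X_e)\,\Sigma^{-1/2}\hat\Sigma^{1/2}.$$

By Proposition 2, (20) and (22),

$$\|\Delta(M)\|_F^2\lesssim E,\qquad\|\Delta(M)\|^2\lesssim E/L_\rho,\qquad\rho^2\|\Psi(M)\|^2\lesssim E.$$

Let $l'\ge1$ be the least index with $s_{l'}\ge E$. Since $s_1\le5E$, we have $s_{l'}\le5E$. By (12), $E\le\Lambda_\rho\le3L_\rho J_\rho^\star$. Hence $4^{l'}\lesssim L_\rho e^{L_\rho}$, so $l'+\lambda\lesssim L_\rho$ and $s_{l'}/(l'+\lambda)\gtrsim E/L_\rho$.

Both bounds in (17) at least double with each level. Therefore $M\in\mathcal C_l$ for some $l$ that exceeds $l'$ by at most a universal constant. For this $l$, we have $s_l+\rho^2\varphi_l^2\lesssim E$, and Proposition 3 proves (i).

For (ii), the lower bound is Proposition 1. The upper bound is the deterministic argument above with $\hat\Sigma=\Sigma$ and $\sigma=1$. ∎

**Corollary 1.** *There is a universal constant $C$ such that, if $\mathbb P^\star$ is Gaussian and $N\ge C(d+\log(1/\zeta))/\epsilon$, the following holds with probability at least $1-\zeta$. The policy $\hat\pi$ is $\epsilon$-efficient, and*

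$$J_\rho(\hat\pi)\le C\,J_\rho(\pi)\qquad\text{for all }\rho\ge0\text{ and all }\epsilon\text{-efficient causal }\pi.$$

*Proof.* Combine (24) with Proposition 1. ∎

The constant does not depend on the system, the horizon or the covariance. For small radii, the first inequality in (24) is more precise: by (12), its bound on $J_\rho(\hat\pi)$ tends to $(1+C\sqrt{\epsilon\lambda})^2J^\star$ as $\rho\to0$.

The sample size $d/\epsilon$ compares with the order $\epsilon^{-d}$ in [1]. It comes from the second-order accuracy (22) of certainty equivalence, a phenomenon known for uncertain dynamics [25]. Theorem 1 shows that a sample size of the same order also gives near-optimal protection at every radius.

**Remark 1.** Corollary 1 extends to the ambiguity sets of [1], which are centered at $\hat{\mathbb P}$, for all $\rho\ge2\mathbb W(\hat{\mathbb P},\mathbb P^\star)$. Such a set contains $\mathbb B_{\rho/2}$ and is contained in $\mathbb B_{2\rho}$. By (10), $J_{2\rho}^\star\le8J_\rho^\star$, so $L_{2\rho}\le4L_\rho$. Since $S(2\rho,4L)=4S(\rho,L)$, we obtain $\Lambda_{2\rho}\le8\Lambda_\rho$, and only the constant changes.

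### C. Worst-case analysis

We finally compare the tradeoff with the DR optimum. Define

$$\mathrm{Gap}_{\rm all}(\epsilon,\kappa,T)=\sup\ \inf_{\pi\ \epsilon\text{-efficient}}\ \sup_{\rho\ge0}\frac{J_\rho(\pi)}{J_\rho^\star}.$$

The outer supremum runs over all instances of Section II with horizon $T$ and a Gaussian law whose covariance has condition number at most $\kappa$. As in [1], the weight $\mathbf Q$ may couple different times. Define $\mathrm{Gap}_{\rm lin}$ in the same way, with $\pi$ restricted to linear controllers.

**Theorem 2.** *Let $\epsilon\in(0,1]$, $\kappa\ge1$, $T\ge2$ and $\nu=\log(2\kappa/\epsilon)$. Then*

$$\mathrm{Gap}_{\rm all}\asymp\min\Big\{\nu,\ \kappa\log^2\big(2+\min\{T,\nu/\kappa\}\big)\Big\},$$

$$\mathrm{Gap}_{\rm lin}\asymp\kappa\log^2\big(2+\min\{T,1/\epsilon\}\big).$$

The proof is in the Appendix. For fixed $\epsilon$, nonlinear feedback reduces the gap from order $\kappa$ to order $\log(2\kappa)$. For white noise and unrestricted horizons, the gap has order $(\log\log(1/\epsilon))^2$ as $\epsilon\to0$, against $\log^2(1/\epsilon)$ for linear controllers.

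## IV. Example

The following family can be analyzed in closed form and supplies all lower bounds in Theorem 2. Fix $\kappa,\mu\ge1$ and $1\le h\le T-1$. Let $H\in\mathbb R^{h\times h}$ have entries $H_{ts}=1/(2(t-s)+1)$, and let $H_{\rm low}$ be its lower-triangular part, including the diagonal.

The matrix $H$ is a section of the Toeplitz operator with symbol $\frac{i\pi}2e^{-i\omega/2}$ on $(0,2\pi)$, so $\|H\|\le\pi/2$. Testing on the all-ones vector gives

$$\|H_{\rm low}\|\ge\sum_{j=0}^{h-1}\frac{1-j/h}{2j+1}\gtrsim\log(1+h).$$

Take a two-dimensional state and

$$A_t=0,\quad B_t=\begin{bmatrix}0\\\sqrt\kappa\end{bmatrix},\quad C_t=\begin{bmatrix}\frac{\mu}{\sqrt\kappa}&0\end{bmatrix},\quad\mathbf R=\frac I\kappa,\quad\mathbf x^\top\mathbf Q\mathbf x=\frac1\kappa\big\|Hx^{(1)}_{0:h-1}-x^{(2)}_{1:h}\big\|^2.$$

The entries of $\xi$ are independent centered Gaussians. The first coordinates of $x_0$ and of each $w_t$ have variance $\kappa$, and all other entries have variance one. With $\alpha_t=x_t^{(1)}/\sqrt\kappa$, the output is $y_t=\mu\alpha_t+v_t$, and the realized cost is

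$$\big\|H\alpha_{0:h-1}-u_{0:h-1}-w^{(2)}_{0:h-1}/\sqrt\kappa\big\|^2+\|\mathbf u\|^2/\kappa.$$

The oracle applies $u_{0:h-1}=K^\circ y_{0:h-1}$ and zero input afterwards, where

$$K^\circ=\frac{\mu H_{\rm low}}{(1+\mu^2)(1+1/\kappa)},\qquad\|K^\circ\|\gtrsim\frac{\log(1+h)}\mu. \tag{25}$$

The zero controller has true cost at most $4h$ and squared closed-loop norm at most $4/\kappa$. Hence

$$J^\star\le4h,\qquad J_\rho^\star\le8(h+\rho^2/\kappa). \tag{26}$$

Let $K$ be a linear controller with leading $h\times h$ block $K_h$. Its excess true cost is at least $(1+\mu^2)\|K_h-K^\circ\|_F^2$. Disturbing only the measurements shows that its closed-loop norm is at least $\|K_h\|$. If $K$ is $\epsilon$-efficient, (10) gives

$$J_\rho(K)\ge\rho^2\Big(\|K^\circ\|-\sqrt{\epsilon J^\star/(1+\mu^2)}\Big)_+^2. \tag{27}$$

For $h=1$, we have $H=1$ and

$$\frac1{1+\mu^2}\le J^\star\le\frac1{1+\mu^2}+\frac2\kappa. \tag{28}$$

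The lower bound is the conditional variance of $\alpha_0$ given $y_0$. The upper bound follows from the input $u_0=\mathbb E[\alpha_0\mid y_0]$.

Now take $h=1$, $\mu=4$, $\kappa\ge100$ and $\rho^2=\kappa$. Then $K^\circ>0.23$, $J^\star<0.08$ and $J_\rho^\star\le16$. By (27), every $\epsilon$-efficient linear controller satisfies

$$J_\rho(K)\ge\kappa(0.23-0.07)^2\ge\kappa/40. \tag{29}$$

In contrast, (12), (24) and (28) give $J_\rho(\hat\pi)\lesssim1+\log(1/\epsilon)$, uniformly in $\kappa$. Linear feedback thus loses an unbounded factor already for $T=2$, even when the radius is known.

## V. Conclusion

For linear quadratic control with Gaussian noise, we showed that the Wasserstein robustness available at a given price is determined, up to a universal factor, by the DR optimum and the oracle's exposure to stealthy disturbances. One clipped combination of linear controllers attains this level at all radii from $O(d/\epsilon)$ samples. We also determined the worst-case order of the tradeoff for linear and for general causal policies.

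Our constants are large, and we have not optimized them. The lower bound uses Gaussianity. Finding the optimal tradeoff for other laws, where nonlinear policies may beat the linear oracle, remains open.

## Appendix

Let $g=\min_D\|\Psi_D\|^2$. By (10), $\rho^2g\le J_\rho^\star$. The upper bounds in Theorem 2 use three linear controllers. They come from two classical tools, the simultaneous approximation bound of [7], [8] and estimates for triangular truncation [26], whose short proofs we include.

**Lemma 5.** *Let $\Sigma$ have condition number at most $\kappa$.*

*(a) Some $D$ satisfies $J(D)\le2\kappa J^\star$ and $\|\Psi_D\|^2\le2g$.*

*(b) The oracle satisfies $\|\Psi^\star\|^2\lesssim\kappa g\log^2(2+T)$.*

*(c) For every $\theta\in(0,1]$, some $D$ satisfies $\|D\|_F^2\le\theta J^\star$ and $\|\Psi_D\|^2\lesssim\kappa g\log^2(2+1/\theta)$.*

*Proof.* Let $\mathcal T$ set the strictly lower blocks of a matrix to zero. Consider a coset of $\mathcal L$, and let $X_\infty$ be an element of least spectral norm $\gamma$. The element of least Frobenius norm is $\mathcal TX_\infty$. We first show that the coset contains an $X$ with

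$$\|X\|\le\sqrt2\,\gamma,\qquad\|X\|_F\le\sqrt2\,\|\mathcal TX_\infty\|_F. \tag{30}$$

We may assume $\gamma>0$. Minimize $\|X\|_F^2$ over the coset, subject to $X^\top X\preceq2\gamma^2I$. This convex program is strictly feasible. For a multiplier $\Gamma\succeq0$, take $\Omega$ from Lemma 3. Since $\mathcal L\Omega=\mathcal L$, the dual function is

$$\|\mathcal T(X_\infty\Omega)\|_F^2-2\gamma^2\operatorname{Tr}\Gamma\le\big(\|\mathcal TX_\infty\|_F+\gamma\sqrt{\operatorname{Tr}\Gamma}\big)^2-2\gamma^2\operatorname{Tr}\Gamma\le2\|\mathcal TX_\infty\|_F^2.$$

Strong duality proves (30).

(a) By Lemma 2, the matrices $\Psi_D$ form such a coset. The controller given by (30) satisfies $J(D)\le2\lambda_{\max}(\Sigma)\|\Psi^\star\|_F^2\le2\kappa J^\star$.

For (b) and (c), use the coset formed by the matrices $\Psi_D\Sigma^{1/2}$. Here $\mathcal TX_\infty=X^\star=\Psi^\star\Sigma^{1/2}$ and $\gamma^2\le\lambda_{\max}(\Sigma)g$. Thus a bound $\|\Psi_D\Sigma^{1/2}\|\le c\gamma$ implies $\|\Psi_D\|^2\le c^2\kappa g$.

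(b) Repeated bisection of the block indices splits the strictly lower part of $X_\infty$ into $\lceil\log_2(T+1)\rceil$ matrices. Each consists of submatrices of $X_\infty$ on disjoint rows and columns, so it has norm at most $\gamma$. Hence $\|X^\star\|\le(1+\lceil\log_2(T+1)\rceil)\gamma$.

(c) Let $\|\cdot\|_q$ be the Schatten norm, and let $\tau_q$ be the supremum over all block partitions of the norm of $\mathcal T$ for $\|\cdot\|_q$. For any $X$, put $A=\mathcal TX$ and $B=\mathcal T(A^\top A)$. Since $A^\top(X-A)$ is strictly block lower triangular, $B=\mathcal T(A^\top X)$. Also $0\preceq A^\top A\preceq B+B^\top$. Therefore

$$\|A\|_{2q}^2\le2\tau_q\|A^\top X\|_q. \tag{31}$$

Hölder's inequality gives $\tau_{2q}\le2\tau_q$. As $\tau_2=1$, we get $\tau_q\le q/2$ for $q=2,4,8,\dots$. With $X=X_\infty$, inequality (31) yields $\|X^\star\|_{2q}^2\le q\gamma\|X^\star\|_q$. By induction,

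$$\|X^\star\|_q^q\le(q\gamma/2)^{q-2}J^\star.$$

Split the singular value decomposition as $X^\star=X_1+X_2$, where $X_2$ contains the singular values greater than $q\gamma$. Then $\|X_1\|\le q\gamma$ and $\|X_2\|_F^2\le2^{2-q}J^\star$. The coset $X_2+\mathcal L$ contains $X_\infty-X_1$, whose norm is at most $(q+1)\gamma$. By (30), there is $Z\in\mathcal L$ with

$$\|X_2+Z\|\le\sqrt2(q+1)\gamma,\qquad\|Z\|_F^2\le(1+\sqrt2)^2\|X_2\|_F^2\le24\cdot2^{-q}J^\star.$$

Let $q$ be the least power of two with $q\ge\log_2(24/\theta)$. The controller with $\Psi_D\Sigma^{1/2}=X^\star+Z$ has $\|D\|_F=\|Z\|_F$ and $\|\Psi_D\Sigma^{1/2}\|\lesssim q\gamma$, as required. ∎

*Proof of Theorem 2.* We treat the four bounds in turn.

*Upper bound for linear controllers.* By (10), an $\epsilon$-efficient $D$ satisfies $J_\rho(D)\le4J^\star+2\rho^2\|\Psi_D\|^2$. Use either Lemma 5(b), or Lemma 5(c) with $\theta=\epsilon$.

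*Upper bound for causal policies.* By (24) with $\hat\Sigma=\Sigma$, it suffices to bound $S/J_\rho^\star$, where $S=S(\rho,L_\rho)$. By (11), every $D$ satisfies

$$S\le2\rho^2\|\Psi_D\|^2+2L_\rho\|D\|_F^2. \tag{32}$$

Put $x=J_\rho^\star/J^\star\ge1$. The ratio $L_\rho/x=(\lambda+\log x)/x$ is nonincreasing in $x$.

If $x\le2\kappa$, then (12) gives $S\le2(1+\nu)J_\rho^\star$. If $x>2\kappa$, then (32) and Lemma 5(a) give

$$S\le4J_\rho^\star+4\kappa J^\star L_\rho\le(6+2\nu)J_\rho^\star.$$

Thus $S\lesssim\nu J_\rho^\star$ in both cases. Next, (32) with $D=0$ and Lemma 5(b) give $S\lesssim\kappa\log^2(2+T)J_\rho^\star$.

Finally, use Lemma 5(c) with $\theta=\min\{1,\kappa/\nu\}$. Since $J^\star L_\rho\le\lambda J_\rho^\star$ and $\theta\lambda\lesssim\kappa$, inequality (32) gives $S\lesssim\kappa\log^2(2+\nu/\kappa)J_\rho^\star$. The least of the three bounds is the claimed one.

*Lower bound for causal policies.* Use the family of Section IV with $\rho^2=\kappa h$, so that $J_\rho^\star\le16h$. Let $\delta$ act only on $v_{0:h-1}$, along a leading right singular vector of $K^\circ$. Then

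$$c_{T-1}(\delta)\ge\|K^\circ\|^2\|\delta\|^2,\qquad\chi_{T-1}(\delta)=\frac{\|\delta\|^2}{1+\mu^2}.$$

Choose $\|\delta\|^2=\min\{\kappa h,\mu^2L_\rho\}$. Proposition 1 and (25) yield

$$\mathrm{Gap}_{\rm all}\gtrsim\log^2(1+h)\,\min\{\kappa/\mu^2,\ L_\rho/h\}. \tag{33}$$

If $\nu\ge2\kappa$, take $\mu=1$ and $h=\min\{T-1,\lfloor\nu/\kappa\rfloor\}$. Then $L_\rho\ge\nu-\log(2\kappa)\ge\nu/2\ge\kappa h/2$. Inequality (33) gives $\mathrm{Gap}_{\rm all}\gtrsim\kappa\log^2(1+h)$, as required.

If $\nu<2\kappa$, take $h=1$. The choice $\mu=1$ gives $\mathrm{Gap}_{\rm all}\gtrsim\min\{\kappa,\lambda\}\gtrsim\lambda$. For $\mu=\kappa^{1/4}$, (28) gives $J^\star\le3/\sqrt\kappa$, while (10) gives

$$J_\rho^\star\ge\min_{a\in\mathbb R}\big((1-a\mu)^2+\kappa a^2\big)\ge\tfrac12.$$

Hence $L_\rho\ge\max\{1,\log(\sqrt\kappa/6)\}\gtrsim\log(2\kappa)$, and (33) gives $\mathrm{Gap}_{\rm all}\gtrsim\log(2\kappa)$. Since $\nu\le\lambda+\log(2\kappa)$, the two choices of $\mu$ together prove $\mathrm{Gap}_{\rm all}\gtrsim\nu$.

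*Lower bound for linear controllers.* We have $\mathrm{Gap}_{\rm lin}\gtrsim\kappa$. For $\kappa\ge100$ this follows from (29), and otherwise it follows from $\mathrm{Gap}_{\rm lin}\ge1$.

Now take $\mu=1$, $h=\min\{T-1,\lfloor1/\epsilon\rfloor\}$ and $\rho^2=\kappa h$. By (26) and (27),

$$\mathrm{Gap}_{\rm lin}\ge\frac\kappa{16}\big(\|K^\circ\|-\sqrt2\big)_+^2.$$

By (25), this is $\gtrsim\kappa\log^2(1+h)$ once $h$ exceeds a universal constant. For smaller $h$, the bound $\mathrm{Gap}_{\rm lin}\gtrsim\kappa$ suffices. ∎
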